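# The largest convex set of solutions of the spherical negative perceptron

Claude

*Autonomous unpublished manuscript*

**Abstract.** The solutions of the spherical perceptron with negative margin $\kappa$ form a non-convex set, inside which replica computations have located a geodesically convex core. We ask how large a geodesically convex set of solutions can be. For Gaussian patterns at any fixed constraint density $\alpha$, we prove that the optimal volume exponent is attained by a zero-margin perceptron whose patterns are all shifted by one vector of length $|\kappa|$. For $\alpha\le2$ and every $\kappa<0$, and for any $\alpha$ once $|\kappa|$ is large, the exponent is a max–min over two scalars. In these ranges it strictly exceeds the replica-symmetric entropy at the margin that defines the known core. For the remaining parameters we derive it from a recently announced free energy formula. Finally, for $\alpha<2$, covering a fixed fraction $\theta\in(0,1)$ of the solutions in dimension $N$ takes $N^{N/2}e^{O(N)}$ convex sets of solutions.

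---

Many questions about continuous constraint satisfaction problems concern which solutions can be averaged without violating a constraint. In neural networks this has led to the study of linear paths, low-loss simplices and common centers of several minima [1].

The spherical perceptron is a natural test case. At nonnegative margin it is convex, and Gardner's formula for its volume [2] is a theorem [3]. At negative margin it is non-convex and displays glassy behavior [4]. Rigorous work in this regime concerns capacity and algorithms [5] and, recently, the free energy [6]. On the geometric side, inscribed spheres have been counted by replica methods [7].

Annesi et al. [8] computed the energy on simplices spanned by $y$ sampled solutions. They found a star-shaped solution space at low density, and a margin $\kappa^\star_\infty$ above which simplices of every size have zero energy. They call the hull of these high-margin solutions the largest geodesically convex component. Their construction ranges over equilibrium ensembles, so it leaves open how large an *arbitrary* convex set of solutions can be. For planar polygons this is the potato-peeling problem [9]. We know of no earlier result on it for the perceptron.

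Here we solve this problem to exponential order. The main step reduces the optimization over all convex sets to an optimization over one vector, at every density and without assuming replica symmetry. We then evaluate the optimum and count the convex pieces needed to cover the typical solutions. Proofs are in the appendices and the Supplemental Material (SM).

*The model.* Let $\xi^1,\dots,\xi^P$ be independent $\mathcal N(0,I_N)$ patterns, the rows of a matrix $\Xi$, with $P/N\to\alpha\in(0,\infty)$. Weights lie on the unit sphere $\mathbb S$, with uniform probability measure $\sigma$. Put
$$S_k=\{w\in\mathbb S:\ \xi^\mu\cdot w\ge k\ \text{ for all }\mu\}.$$
The margin of the problem is $\kappa=-a<0$, and $S=S_{-a}$. We study
$$V_N=\sup\{\sigma(C):\ C\subset S\text{ geodesically convex}\}.$$
Below, "convex" means geodesically convex and "w.h.p." means with probability tending to one. The variable $Z$ is standard Gaussian, with density $\phi$ and distribution function $\Phi$, and $x_-=\max(-x,0)$.

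*Convex sets with a single axis.* For every unit vector $u$, the set
$$C_u=\{w\in\mathbb S:\ (\xi^\mu+au)\cdot w\ge0\ \text{ for all }\mu\}$$
is convex and contained in $S$. A general maximal convex subset shifts each pattern by its own vector (SM II). Our first result says that this extra freedom gains nothing. Define
$$\ell(g)=\inf_{h\in\mathbb R}\Big[\log\Phi(h)+\tfrac12(g-h)^2\Big],$$
$$F(m)=-\frac12\log(1+|m|^2)+\frac1N\sum_\mu\ell\big(\xi^\mu\cdot m+a|m|\big),\qquad m\in\mathbb R^N. \tag{1}$$
This is a functional of Thouless–Anderson–Palmer (TAP) type [10]. It is finite exactly when $m/|m|$ satisfies all constraints strictly.

**Theorem 1.** *Fix $\alpha,a,K,\epsilon>0$. W.h.p. both of the following hold.*

*(i) For every $m\ne0$, $\ \frac1N\log\sigma(C_{m/|m|})\ge F(m)-\epsilon$.*

*(ii) For every convex $C\subset S$ with $\sigma(C)\ge e^{-KN}$ and barycenter $b$, there is an $m$ such that*
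$$\frac1N\log\sigma(C)\le F(m)+\epsilon,\qquad \Big|m-\frac{b}{\sqrt{1-|b|^2}}\Big|\le\epsilon .$$

Thus $\frac1N\log V_N=\sup F+o(1)$ whenever either side is bounded below.

*The volume of the largest convex set.* For $t,\chi>0$ put
$$\ell_\chi(h)=\max_{g>0}\Big[\ell(g)-\frac{(g-h)^2}{2\chi}\Big].$$
When $\alpha\,\mathbb E(Z+a)_-^2<1$, that is, below the replica-symmetric (RS) capacity, define
$$\psi(t)=\min_{\chi>0}\Big[-\frac12\log(1+t^2)+\frac{t^2}{2\chi}+\alpha\,\mathbb E\,\ell_\chi\big(t(Z+a)\big)\Big],\qquad \Sigma=\max_{t>0}\psi(t). \tag{2}$$
At the optimal $\chi$, let $G_t(z)$ be the maximizer in $\ell_\chi(t(z+a))$, and set $r_t(z)=G_t(z)/t-z-a$.

**Theorem 2.** *Let $a>0$ and $\alpha\,\mathbb E(Z+a)_-^2<1$. Then $\frac1N\log V_N\le\Sigma+o(1)$ w.h.p. If some maximizer $t$ of $\psi$ satisfies*
$$\alpha\,\mathbb E\,r_t'(Z)^2\le1, \tag{3}$$
*then $\frac1N\log V_N\to\Sigma$ in probability.*

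*Both hypotheses hold for every $a>0$ when $\alpha\le2$, and for every $a\ge a_0(\alpha)$ when $\alpha>2$. At fixed $\alpha$,*
$$\Sigma=-(2+o(1))\,\frac{\log a}{a^2}\qquad(a\to\infty).$$

Condition (3) is a de Almeida–Thouless condition for the axis $u$. To treat all parameters we use the main theorem of the preprint [6]. It states that, for bounded continuous $f$,
$$\frac1N\log\int e^{\sum_\mu f(\xi^\mu\cdot w)}\,d\sigma(w)$$
converges in probability to a constant $\mathcal P(f)$, given there by a variational formula. Only the next theorem depends on this input.

**Theorem 3.** *Given the result of [6], for all $\alpha,a>0$,*
$$\frac1N\log V_N\to\inf_{\chi>0}\,\sup_{t\ge0}\Big[-\frac12\log(1+t^2)+\mathcal E(t,\chi)\Big]\in[-\infty,0]$$
*in probability. Here $\mathcal E(t,\chi)=\lim_{L\to\infty}\lim_{\beta\to\infty}\beta^{-1}\mathcal P(\beta f_L)$ with $f_L(x)=\max\{\ell_\chi(t(x+a)),-L\}$.*

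*Comparison with the coalescence threshold.* With $\lambda=\phi/\Phi$ and $h=(\sqrt q\,Z-k)/\sqrt{1-q}$, the RS entropy and overlap at margin $k$ are given by
$$s_{\rm RS}(k)=\frac{q}{2(1-q)}+\frac12\log(1-q)+\alpha\,\mathbb E\log\Phi(h),\qquad \frac q{1-q}=\alpha\,\mathbb E\lambda(h)^2. \tag{4}$$
The threshold $\kappa_\infty^\star$ of [8] solves (4) together with $k=\kappa\sqrt q$.

**Corollary.** *Under both hypotheses of Theorem 2, take any such solution and put $t_0=\sqrt{q/(1-q)}$. Then*
$$\psi(t_0)=s_{\rm RS}(\kappa^\star_\infty),\qquad \psi'(t_0)=\frac{a\alpha\,\mathbb E\lambda(h)}{1+t_0^2}>0 .$$
*In particular $\lim\frac1N\log V_N>s_{\rm RS}(\kappa^\star_\infty)$.*

The equilibrium ensemble therefore lies on the curve $\psi$, but never at its top. Forcing the overlap slightly above its equilibrium value costs entropy at second order, while it relaxes the required margin $\kappa\sqrt q$ at first order. The comparison concerns the ensemble; we do not compute the volume of its hull.

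*Covering the solution space.* Let $n_\theta$ be the least number of convex subsets of $S$ whose union has measure at least $\theta\,\sigma(S)$.

**Theorem 4.** *Let $\alpha<2$, $a>0$ and $0<\theta<1$. There is a constant $A$ such that w.h.p.*
$$V_N\le e^{-N/A}\sigma(S),\qquad (N/A)^{N/2}\le n_\theta\le(AN)^{N/2}.$$

Comparing volumes would suggest only exponentially many pieces. However, a typical solution comes within $O(1/N)$ of violating some constraint. The points of a convex subset that come this close to a given constraint lie in one cap of radius $O(N^{-1/2})$.

*Discussion and conclusions.* The optimal volume exponent is attained by an ordinary perceptron with biased patterns. For $\alpha<2$ this set holds an exponentially small share of the solutions. Covering a fixed share then takes, up to a factor $e^{O(N)}$, as many convex sets as an $N^{-1/2}$-net of the whole sphere has points. The star shape described in [8] thus gives no economical convex decomposition.

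We have not shown that (3) is necessary for formula (2), nor that Theorem 4 extends to $\alpha\ge2$.

## Appendix A: Definitions

**Convex sets.** A set $C\subset\mathbb S$ is convex if it contains the shorter arc between any two non-antipodal points of $C$. Equivalently, the cone over $C$ is convex. Since $S$ is closed, we may take $C$ closed. Its barycenter is the mean of a uniform point of $C$.

**Standard facts.** A cap of Euclidean radius $\rho\le1$ has measure between $(\rho/3)^N$ and $\rho^{N-1}$, and $\mathbb S$ has a $\rho$-net of size at most $(3/\rho)^N$. W.h.p. $\|\Xi\|=O(\sqrt N)$. Marginals of log-concave functions are log-concave (Prékopa). A law with log-concave density relative to an isotropic Gaussian satisfies the variance and concentration bounds of that Gaussian [11]. The letters $A,c$ denote positive constants independent of $N$.

**The function $\ell$.** We have $\ell(g)=-\infty$ for $g\le0$. The law $\mathcal N(h,1)$ conditioned to be positive has mean $g=h+\lambda(h)$ and variance $dg/dh=1-g\lambda(h)>0$. Hence $h\mapsto g$ is an increasing bijection from $\mathbb R$ onto $(0,\infty)$. This $h$ attains the infimum defining $\ell(g)$, and $\ell'(g)=\lambda(h)$.

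Since $\lambda'=-g\lambda$, the function $\ell$ is smooth, negative, increasing and strictly concave on $(0,\infty)$, with $\ell(0+)=-\infty$ and $\ell'(0+)=\infty$. The same formulas give
$$0<g\ell'(g)<1,\qquad |\ell''(g)|\le Ag\ell'(g)\ \ (g\ge1),\qquad \log|\ell(g)|\sim-\tfrac12g^2\ \ (g\to\infty). \tag{5}$$
Completing the square shows that
$$\phi(s)\,e^{-\ell'(g)s-\ell(g)}\,\mathbf 1\{s\ge-g\} \tag{6}$$
is a probability density with mean zero.

## Appendix B: Details on the scalar variational problem

**The optimal $\chi$.** For given $t,\chi$, the maximizer $G(z)$ is the unique positive root of $G-\chi\ell'(G)=t(z+a)$. Therefore
$$r=\frac{\chi\ell'(G)}t>0,\qquad r'=\frac{\chi\ell''(G)}{1-\chi\ell''(G)}\in(-1,0).$$
As $\chi$ goes from $0$ to $\infty$, $r(z)$ increases from $(z+a)_-$ to $\infty$. The $\chi$-derivative of the bracket in (2) is $\frac{t^2}{2\chi^2}(\alpha\,\mathbb Er^2-1)$. So the minimizer is unique, continuous in $t$, and characterized by $\alpha\,\mathbb Er^2=1$.

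By the definition of $\ell_\chi$, every random variable $R$ satisfies
$$\ell\big(t(Z+a+R)\big)\le\ell_\chi\big(t(Z+a)\big)+\frac{t^2R^2}{2\chi}, \tag{7}$$
with equality for $R=r(Z)$. Hence
$$\psi(t)=-\tfrac12\log(1+t^2)+\max_{\alpha\mathbb ER^2\le1}\alpha\,\mathbb E\,\ell\big(t(Z+a+R)\big). \tag{8}$$
By Jensen's inequality the last term is at most $\alpha\ell(t(a+\alpha^{-1/2}))$. Thus $\psi\to-\infty$ at $0$ and at $\infty$, and its maximum is attained.

**Condition (3) for $\alpha\le2$.** Here $\alpha\,\mathbb E(Z+a)_-^2<\alpha/2\le1$. Gaussian integration by parts and Cauchy–Schwarz give, for every $t$,
$$\alpha\,\mathbb Er'^2\le-\alpha\,\mathbb Er'=-\alpha\,\mathbb E[Zr]\le\alpha\,\mathbb E[Z_-r]\le\sqrt{\alpha/2}\le1 .$$

**Large $a$.** Fix $\alpha$ and $\eta\in(0,1)$. For large $a$ the capacity hypothesis holds, and $R=(Z+\eta a)_-$ is admissible in (8). Together with the Jensen bound this gives
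$$\alpha\ell\big((1-\eta)ta\big)\le\psi(t)+\tfrac12\log(1+t^2)\le\alpha\ell\big((1+\eta)ta\big).$$
By (5), $|\ell(\sqrt{x\log a})|=a^{-x/2+o(1)}$ for fixed $x>0$. This is much smaller than $a^{-2}\log a$ if $x>4$ and much larger if $x<4$. Since $\eta$ is arbitrary, every maximizer satisfies $t\sim2\sqrt{\log a}/a$, and $\Sigma\sim-2a^{-2}\log a$.

On $\{G\ge1\}$, (5) gives $|r'|\le\chi|\ell''(G)|\le AtGr$. At a maximizer, therefore,
$$\mathbb Er'^2\le\mathbb E|r'|\le\mathbb P\big(t(Z+a)<1\big)+At^2\,\mathbb E[(Z+a+r)r]\to0,$$
because $ta\to\infty$ and $t^2a\to0$. This proves (3).

**Proof of the Corollary.** For $k=-a\sqrt q$ and $t=t_0$ we have $h=t(Z+a)$. At $\chi=1$, Appendix A gives $G=h+\lambda(h)$, $\ell_1=\log\Phi$ and $r=\lambda(h)/t$. The overlap equation in (4) then reads $\alpha\,\mathbb Er^2=1$. So $\chi=1$ is optimal and $\psi(t)=s_{\rm RS}(k)$.

By the envelope theorem, $\psi'(t)=t^3/(1+t^2)+B$ with $B=\alpha\,\mathbb E[(Z+a)\lambda(h)]$. Integrating by parts with $\lambda'=-h\lambda-\lambda^2$ gives $B=a\alpha\,\mathbb E\lambda(h)-t^2B-t^3$. Solving for $B$ yields the stated derivative. ∎

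---

# SUPPLEMENTAL MATERIAL

## I. Volume of the sets with a single axis

### A. A one-sided Gaussian inequality

The following is a one-sided analogue of Šidák's inequality [12]. Its proof is the doubling argument of Nakamura and Tsuji for inverse Brascamp–Lieb inequalities, which Milman connected to Gaussian correlation [13]. We add a linear tilt.

**Lemma 1.** *Let $X\sim\mathcal N(0,\Gamma)$ in $\mathbb R^P$, and suppose all principal minors of $\Gamma$ are at most $L$, where $L\ge1$. For every $g\in\mathbb R^P$,*
$$\mathbb P(X_\mu\ge-g_\mu\text{ for all }\mu)\ge L^{-1/2}\exp\sum_\mu\ell(g_\mu).$$

*Proof.* We may assume all $g_\mu>0$. Since the event is closed, we may also assume $\Gamma$ invertible, by passing to $\Gamma+\eta I$ and letting $\eta\to0$. Let $R(s)$ be the density of $\mathcal N(0,\Gamma)$ relative to $\mathcal N(0,I)$. It is a constant times the exponential of a quadratic form.

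Let $\mathcal L$ consist of $\delta_0$ and the centered laws on $\mathbb R$ with log-concave density relative to $\mathcal N(0,1)$. Call a random vector $s$ admissible if its coordinates are independent with laws in $\mathcal L$. Put
$$J=\inf_{s,\ \theta\in\mathbb R^P}\mathbb E[R(s)e^{\theta\cdot s}],\qquad J_0=\inf_s\mathbb E R(s),$$
with $s$ admissible. Choosing the laws (6) and $\theta_\mu=\ell'(g_\mu)$ shows that the probability in the lemma is at least $J\exp\sum_\mu\ell(g_\mu)$. Laws in $\mathcal L$ have mean zero and variance at most one, so Jensen's inequality gives $J>0$. Also $J\le J_0\le R(0)$.

Let $s'$ be an independent copy of $s$ and put $s^\pm=(s\pm s')/\sqrt2$. Then $R(s)R(s')=R(s^+)R(s^-)$. The vector $s^+$ is admissible by Prékopa's theorem. Given $s^+$, the coordinates of $s^-$ are independent, symmetric and log-concave relative to $\mathcal N(0,1)$, so $s^-$ is conditionally admissible. Hence
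$$\big(\mathbb E[R(s)e^{\theta\cdot s}]\big)^2\ge J_0\,\mathbb E\big[R(s^+)e^{\sqrt2\,\theta\cdot s^+}\big]. \tag{9}$$
This gives $J^2\ge J_0J$, so $J=J_0$.

The class $\mathcal L$ is weakly compact: the variance bound gives tightness and convergence of means, and relative log-concavity passes to limits. Since $\mathbb ER(s)$ is weakly lower semicontinuous, $J_0$ is attained. By (9) with $\theta=0$, if $s$ is a minimizer then so is $s^+$. Iterating and applying the central limit theorem produces a minimizer $\mathcal N(0,T)$ with $T=\mathrm{diag}(\tau_\mu)$ and $0\le\tau_\mu\le1$. A Gaussian integral now gives
$$J_0^{-2}=\det\big((I-T)\Gamma+T\big)=\sum_{H\subset[P]}\det\Gamma_H\prod_{\mu\in H}(1-\tau_\mu)\prod_{\mu\notin H}\tau_\mu\le L.\qquad∎$$

### B. Proof of Theorem 1(i)

Let $\Xi_H$ consist of the rows in a set $H$ of size $k$. For $k>N$, $\det(\Xi_H\Xi_H^\top)=0$. Otherwise it is a product of independent $\chi^2_j$ variables with $N-k<j\le N$, and has mean $N!/(N-k)!$. For integer $p\ge1$,
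$$\mathbb E(\chi_j^2/j)^p=\prod_{i<p}(1+2i/j)\le e^{p^2/j}.$$
Take $p=\lceil\sqrt N\rceil$. Markov's inequality and a union bound over $2^P$ sets show that w.h.p. every such determinant is at most $e^{2\sqrt N\log N}$ times its mean. Fix $\Xi$ with this property.

Write $m=tu$ with $|u|=1$, and put $q=t^2/(1+t^2)$ and $g_\mu=t(\xi^\mu\cdot u+a)$. We may assume all $g_\mu>0$. Decompose $x\sim\mathcal N(0,I/N)$ as $\rho u+z$ with $z\perp u$. Then $x/|x|\in C_u$ whenever the two independent events
$$\rho\ge\sqrt q,\qquad X:=\Xi z/\sqrt{1-q}\ \ge-g$$
occur. The first has probability at least $cN^{-1/2}e^{-Nq/2}$.

With $n=N(1-q)$, the covariance of $X$ is dominated by $\Xi\Xi^\top/n$. Moreover
$$\frac{N!}{(N-k)!\,n^k}\le\frac{N!\,e^n}{n^N}\le e\sqrt N\,e^{-Nq}(1-q)^{-N}.$$
Lemma 1 therefore applies with $L=e^{o(N)}e^{-Nq}(1-q)^{-N}$. Multiplying the two probabilities,
$$\sigma(C_u)\ge e^{-o(N)}(1-q)^{N/2}\exp\sum_\mu\ell(g_\mu)=e^{NF(m)-o(N)}.$$
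The error is uniform in $m$ and in $a$, and the argument also covers $a=0$. ∎

## II. Volume of an arbitrary convex set

### A. Separation and concentration

In this section $\delta=N^{-1/4}$.

**Lemma 2.** *Let $C\subset S$ be convex with positive measure and barycenter $b$. Let $w$ be uniform on $C$.*

*(a) There are vectors $v^\mu$ with $|v^\mu|\le1$ such that $(\xi^\mu+av^\mu)\cdot x\ge0$ for all $x\in C$ and all $\mu$.*

*(b) For each $|v|\le1$, $\ \mathbb P(|v\cdot(w-b)|>\delta)\le Ae^{-c\sqrt N}$, with absolute constants.*

*(c) If $\sigma(C)\ge e^{-KN}$, then $|b|^2\le q_K$ for a constant $q_K<1$.*

*Proof.* (a) On the convex set $\mathrm{cone}(C)\cap\{|x|\le1\}$ we have $\max_{|v|\le1}(\xi^\mu+av)\cdot x=\xi^\mu\cdot x+a|x|\ge0$. Apply the minimax theorem.

(b) Condition $x\sim\mathcal N(0,I/N)$ to lie in the cone. Then $x=|x|w$, where $|x|$ keeps its law and is independent of $w$. Both $v\cdot x$ and $|x|$ obey Gaussian concentration, and $\mathbb Ex=(1-O(1/N))\,b$.

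(c) If $b\ne0$, then $\mathbb E|w-b/|b||^2=2(1-|b|)$. So half of $C$ lies in a cap of radius $2\sqrt{1-|b|}$, and the cap bound applies. ∎

By (a) and (b), all but a fraction $o(1)$ of $C$ has margin at least $-a(|b|+\delta)$.

### B. Proof of Theorem 1(ii)

We apply a first moment bound to $y$ replicas, with $y\ge2$ fixed and large. The use of many replicas to obtain TAP bounds that hold uniformly is due to Subag [14].

**A scalar estimate.** Let $Z_1,\dots,Z_y$ be independent standard Gaussians with average $\bar Z$. The vector $(Z_i-\bar Z)_{i<y}$ has density $\sqrt{2\pi y}\prod_{i=1}^y\phi(s_i)$, where $s_y=-\sum_{i<y}s_i$. Insert the factor $\prod_i e^{-\ell'(g)s_i}=1$. On $s_y\ge-g$, (5) gives $\phi(s_y)e^{-\ell'(g)s_y}\le e/\sqrt{2\pi}$. Integrating the other variables with (6),
$$\mathbb P\big(\min_i(Z_i-\bar Z)\ge-g\big)\le e\sqrt y\;e^{(y-1)\ell(g)}\qquad(g>0). \tag{10}$$

**A weighted first moment.** For $p\in\delta\mathbb Z\cap[0,q_K]$, let $\mathcal T_p$ be the set of tuples $(w^1,\dots,w^y)\in\mathbb S^y$ with $|w^i\cdot w^j-p|\le3\delta$ for $i\ne j$. Their Gram matrices $Q$ satisfy
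$$(1-\eta)Q_p\preceq Q\preceq(1+\eta)Q_p,\qquad Q_p=(1-p)I+p\mathbf 1\mathbf 1^\top,\qquad\eta=\frac{3y\delta}{1-q_K}.$$
The Gram matrix of uniform unit vectors has density $N^{O(1)}(\det Q)^{(N-y-1)/2}$, and $\det Q_p\le y(1-p)^{y-1}$. Hence
$$\sigma^{\otimes y}(\mathcal T_p)\le e^{o(N)}y^{N/2}(1-p)^{(y-1)N/2}.$$

For a tuple with average $\bar w$, define
$$m=\frac{\bar w}{\sqrt{(1+\eta)(1-p)}},\qquad g_\mu=\xi^\mu\cdot m+a|m| .$$
Set $\omega_\mu=e^{-(y-1)\ell(g_\mu)}$ if $\min_i\xi^\mu\cdot w^i>-a|\bar w|$, and $\omega_\mu=0$ otherwise.

For a fixed tuple, $\omega_\mu$ is a nonnegative function of $(\xi^\mu\cdot w^i)_i\sim\mathcal N(0,Q)$. For large $N$, the density of this law is at most twice that of $\mathcal N(0,(1+\eta)Q_p)$. Under the latter law the deviations from the average are independent of the average, and distributed as $\sqrt{(1+\eta)(1-p)}\,(Z_i-\bar Z)$. Conditioning on the average and using (10) gives $\mathbb E\omega_\mu\le2e\sqrt y$.

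The patterns are independent. By Markov's inequality, w.h.p. all grid points $p$ satisfy
$$\int_{\mathcal T_p}\prod_\mu\omega_\mu\;d\sigma^{\otimes y}\le y^{AN}(1-p)^{(y-1)N/2}, \tag{11}$$
where $A$ depends only on $\alpha$. This event does not refer to any convex set.

**Sampling from $C$.** Assume (11). Let $C$ be as in the theorem, put $q=|b|^2$, and choose a grid point with $|p-q|\le\delta$. Draw $y$ independent uniform points of $C$. Apply Lemma 2(b) with $v=b$, with $v=v^\mu$, and conditionally with $v=w^j$. With probability at least $1/2$, for all $i\neq j$ and all $\mu$,
$$|w^i\cdot b-q|\le\delta,\qquad|w^i\cdot w^j-q|\le2\delta,\qquad\xi^\mu\cdot w^i\ge-a(\sqrt q+\delta).$$
Such tuples lie in $\mathcal T_p$ and satisfy
$$|\bar w|^2=q+\frac{1-q}y+O(\delta),\qquad|\bar w-b|^2=\frac{1-q}y+O(\delta).$$
Thus $-a|\bar w|$ is asymptotically the coalescence margin $\kappa_y^\star$ of [8], evaluated at overlap $q$. For large $N$ we have $|\bar w|>\sqrt q+\delta$, so no $\omega_\mu$ vanishes.

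These tuples have measure at least $\sigma(C)^y/2$. By (11), one of them satisfies
$$y\log\sigma(C)\le\log2+AN\log y+(y-1)\Big[\frac N2\log(1-p)+\sum_\mu\ell(g_\mu)\Big].$$
For this tuple, $1+|m|^2=\frac1{1-q}+\frac1y+o(1)$ and $|m-b/\sqrt{1-q}|=y^{-1/2}+o(1)$. Using $\log\sigma(C)\ge-KN$, we obtain
$$\frac1N\log\sigma(C)\le F(m)+\frac{K+A\log y}{y-1}+\frac1{2y}+o(1).$$
All errors are uniform in $C$. Taking $y$ large completes the proof. ∎

## III. The optimal axis

### A. Upper bound

We use Gordon's comparison [15] in the following form. Let $U$ be a compact set of unit vectors, $D$ a compact set, and $z,z'$ independent standard Gaussian vectors. For every real $s$,
$$\mathbb P\big(\mathrm{dist}(\Xi U,D)<s\big)\le2\,\mathbb P\big(\mathrm{dist}(z,D)-\max_{u\in U}z'\cdot u\le s\big).$$
It has two known consequences, each holding w.h.p.

**(G1)** For every unit $u$, the empirical law of the entries of $\Xi u$ is within Wasserstein-2 distance $\alpha^{-1/2}+o(1)$ of $\mathcal N(0,1)$ [16].

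Indeed, take $U=\mathbb S$ and let $D$ consist of the vectors of norm at most $A\sqrt N$ whose empirical law is at distance at least $\alpha^{-1/2}+\epsilon$. Then $\mathrm{dist}(z,D)\ge\sqrt P(\alpha^{-1/2}+\epsilon-o(1))$, which exceeds $|z'|$ by order $\sqrt N$.

**(G2)** For some $c_*=c_*(\alpha)>0$, every unit $\nu\in\mathbb R^P$ with $\|\nu\|_1\le c_*\sqrt N$ satisfies $|\Xi^\top\nu|\ge\sqrt N/2$.

Here apply the comparison to $\Xi^\top$ with $D=\{0\}$. For such $\nu$ we have $z'\cdot\nu\le\tau c_*\sqrt N+|(|z'_\mu|-\tau)_+|$, where the last term is a Euclidean norm in $\mathbb R^P$. This is below $\sqrt N/4$ if $\tau$ is large and $c_*$ is then small.

Use (7) with the coupling provided by (G1). It gives $F(tu)\le\psi(t)+o(1)$, uniformly in $u$ and in $t$ from compact subsets of $(0,\infty)$. Small and large $t$ are excluded by Jensen's bound
$$F(tu)\le-\tfrac12\log(1+t^2)+\tfrac PN\,\ell\big(t(a+\alpha^{-1/2}+1)\big).$$
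Hence $\sup F\le\Sigma+o(1)$. Theorem 1(ii) gives the upper bound in Theorem 2.

### B. Correcting an approximate axis

Since $\ell$ is singular at zero, an approximate optimizer has to be corrected. For $g\in(0,\infty)^P$ put
$$F(m,g)=-\tfrac12\log(1+|m|^2)+\tfrac1N\sum_\mu\ell(g_\mu),\qquad x(m,g)=\Xi m+a|m|\mathbf 1-g .$$

**Lemma 3.** *For $K>0$ and $\eta\in(0,1)$ there is $\epsilon>0$ such that the following holds on (G2). If $F(m,g)\ge-K$ and $|x(m,g)|\le\epsilon\sqrt N$, then*
$$\sup F\ge F(m,g)-\eta+\tfrac PN\log(1-\eta).$$

*Proof.* Set $c=\min\{c_*/3,\,1/(12a)\}$ and choose $\delta>0$ with $|\ell(\delta)|\ge K/c^2$. At most $c^2N$ coordinates have $g_\mu\le\delta$. Put
$$\zeta=\eta\min\{1,\delta/(3a)\},\qquad\epsilon=\min\{\zeta/4,\ \eta\delta c\}.$$
We seek $z$ with $|z|\le\zeta$ and $\Xi z\ge\beta:=-x-\eta g+a\zeta\mathbf 1$. By the minimax theorem it exists if $\nu\cdot\beta\le\zeta|\Xi^\top\nu|$ for every unit $\nu\ge0$. There are two cases.

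- If $\|\nu\|_1\le3c\sqrt N$, then $\nu\cdot\beta\le(\epsilon+3ac\zeta)\sqrt N\le\zeta\sqrt N/2$, and (G2) applies.
- Otherwise $\nu\cdot g\ge\delta(\|\nu\|_1-c\sqrt N)\ge\frac23\delta\|\nu\|_1$. Hence $\nu\cdot\beta\le\epsilon\sqrt N-\frac13\eta\delta\|\nu\|_1\le0$.

The vector $m'=m+z$ satisfies $\Xi m'+a|m'|\mathbf 1\ge(1-\eta)g$. By (5), $\ell((1-\eta)g_\mu)\ge\ell(g_\mu)+\log(1-\eta)$. The first term of (1) changes by at most $\zeta\le\eta$. ∎

### C. Lower bound

Let $t$ be a maximizer satisfying (3), and write $r=r_t$ and $G=G_t$. We use Bolthausen's iteration, in the form applied to projection problems in [16]. Starting from $u^0=\mathbf 1/\sqrt N$ and $h^0=\Xi u^0$, set
$$u^{k+1}=\frac1N\Xi^\top r(h^k)-\Big(\frac1N\sum_\mu r'(h^k_\mu)\Big)u^k,\qquad h^{k+1}=\Xi u^{k+1}-r(h^k).$$
The function $r$ is Lipschitz and $\alpha\,\mathbb Er^2=1$. State evolution [17] then gives two limits in probability for each fixed $k$. First, $|u^k|\to1$. Second, the empirical law of $(h^k_\mu,h^{k+1}_\mu)$ converges in Wasserstein-2 distance to that of a standard Gaussian pair $(Z,Z_{c_k})$ with correlation $c_k$, where
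$$c_0=0,\qquad c_{k+1}=\varphi(c_k),\qquad\varphi(c)=\alpha\,\mathbb E[r(Z)r(Z_c)].$$
By the Hermite expansion, $\varphi$ is a power series with nonnegative coefficients. It has $\varphi(0)>0$, $\varphi(1)=1$ and, by (3), $\varphi'(1)\le1$. Hence $\varphi(c)>c$ on $[0,1)$, and $c_k\to1$.

Take $m=tu^{k+1}$ and $g=G(h^k)$. Then
$$x(m,g)=t(h^{k+1}-h^k)+at(|u^{k+1}|-1)\mathbf 1,\qquad|x|^2/N\to2\alpha t^2(1-c_k).$$
The function $\ell\circ G$ is continuous and has at most quadratic growth, since $0\ge\ell(G(z))\ge\ell(1)-(1-t(z+a))^2/(2\chi)$. So $F(m,g)\to\psi(t)=\Sigma$ by (8).

For any $\eta$, Lemma 3 applies once $k$ is large. Thus $\sup F\ge\Sigma-o(1)$. Theorem 1(i) and Appendix B complete the proof of Theorem 2. ∎

## IV. The limit at arbitrary density

Let $F_\chi$ be (1) with $\ell_\chi$ in place of $\ell$. Then
$$F(m)\le F_\chi(m)=\max_g\Big[F(m,g)-\frac{|x(m,g)|^2}{2\chi N}\Big].$$
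If $F_\chi(m)\ge-K$, the maximizing $g$ has $F(m,g)\ge-K$ and $|x|^2\le2\chi KN$. Lemma 3 then bounds $\sup F$ below by $F_\chi(m)$, up to an error that vanishes with $\chi$. By Theorem 1, it remains to find the limit of $\sup F_\chi$ for fixed $\chi$.

Fix $t$ and write $f(x)=\ell_\chi(t(x+a))$. For $H\subset[P]$ define
$$D_H=\min_{u\in\mathbb S}\Big(-\frac1N\sum_{\mu\notin H}f(\xi^\mu\cdot u)\Big)^{1/2}.$$
Testing with a fixed $u$ shows that $D_\emptyset=O(1)$ w.h.p. The map
$$h\mapsto\Big(-\frac1N\sum_\mu\ell_\chi(h_\mu)\Big)^{1/2}=\min_g\Big(-\frac1N\sum_\mu\ell(g_\mu)+\frac{|g-h|^2}{2\chi N}\Big)^{1/2}$$
is $(2\chi N)^{-1/2}$-Lipschitz. So each $D_H$ is $O(N^{-1/2})$-Lipschitz in $\Xi$, and w.h.p. $D_\emptyset$ is $O(1)$-Lipschitz in $t$.

The minimizer for $D_H$ is independent of the rows in $H$. Using it as a trial vector gives $\mathbb ED_\emptyset\le\mathbb ED_H+A\sqrt{|H|/N}$. Gaussian concentration and a union bound now show that for each $\eta>0$ there is $c>0$ such that w.h.p.
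$$D_H\ge D_\emptyset-\eta\qquad\text{for all }|H|\le cN .$$

The truncated maximum is
$$M_L:=\max_u\frac1N\sum_\mu f_L(\xi^\mu\cdot u)=-\min_H\big(D_H^2+L|H|/N\big).$$
A minimizing $H$ has $|H|\le ND_\emptyset^2/L$. Hence w.h.p. $M_L$ differs from $-D_\emptyset^2$ by an error that vanishes as $L\to\infty$.

The function $f_L$ is bounded and Lipschitz, so the objective in $M_L$ is $O(1)$-Lipschitz on $\mathbb S$. Restricting the integral in [6] to a cap of radius $1/\beta$ around a maximizer shows that $M_L=\beta^{-1}\mathcal P(\beta f_L)+O(\beta^{-1}\log\beta)$ w.h.p.

Therefore $-D_\emptyset^2\to\mathcal E(t,\chi)$, locally uniformly in $t\ge0$. Large $t$ is excluded because $F_\chi(tu)\le-\frac12\log(1+t^2)$, while $F_\chi(0)$ stays bounded. This proves Theorem 3. ∎

## V. Covering by convex sets

### A. Decay of the volume with the margin

For $\alpha<2$, some fixed positive margin is feasible w.h.p. [2,3]. So there is a vector $d$ of constant norm $D$ with $\Xi d\ge\mathbf 1$. Section I B with $a=0$ and $m=d$ gives $\sigma(S_0)\ge e^{-KN}$ for a constant $K$.

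For $s\ge0$ and $R>0$, put
$$U(s,R)=\frac{\mathrm{vol}\{|x|\le R:\ \Xi x\ge-s\mathbf 1\}}{\mathrm{vol}\{|x|\le1\}}=\int_0^RN\rho^{N-1}\sigma(S_{-s/\rho})\,d\rho .$$
This function is log-concave by Prékopa's theorem. It satisfies $U(s,1)\ge\sigma(S_{-s})$ and $\partial_RU(a,1)=N\sigma(S)$.

For $R=e^{K+1}$ we have $U(a,R)\ge R^N\sigma(S_0)\ge e^NU(a,1)$. Log-concavity in $R$ then yields $U(a,1)\le e^{K+1}\sigma(S)$.

Next, $\mathbb EU(a,1)\le2^{-N}+\Phi(2a)^P$, so w.h.p. $U(a,1)\le e^{-2c_1N}$ for some $c_1>0$. Apply Theorem 1(i) with $m$ a small multiple of $d$, and with $a$ replaced by a sufficiently large constant $s$. This gives $U(s,1)\ge e^{-c_1N}$. Log-concavity in the first variable now implies
$$\sigma(S_{-a+\delta})\le U(a-\delta,1)\le Ae^{-cN\delta}\sigma(S)\qquad(0\le\delta\le a). \tag{12}$$

### B. Proof of Theorem 4

**The share of one convex set.** Since $S_0$ is convex, it suffices to consider sets with $\sigma(C)\ge e^{-KN}$. By Lemma 2, half of such a set has margin at least $-a(\sqrt{q_K}+o(1))$. Then (12) gives $V_N\le e^{-cN}\sigma(S)$.

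**Lower bound on $n_\theta$.** By (12), choose $\delta=A/N$ so that $\sigma(S_{-a+\delta})\le\frac\theta2\sigma(S)$. Let $C\subset S$ be convex, with vectors $v^\mu$ as in Lemma 2(a). If $w\in C$ and $\xi^\mu\cdot w<-a+\delta$, then $v^\mu\cdot w>1-\delta/a$. So $C\setminus S_{-a+\delta}$ lies in $P$ caps of radius $\sqrt{2\delta/a}$. Hence
$$n_\theta\,P\,(2\delta/a)^{(N-1)/2}\ge\tfrac\theta2\,\sigma(S)\ge\tfrac\theta2e^{-KN},$$
which is the claimed bound.

**Upper bound on $n_\theta$.** Let $B=\{w\in S:\ d\cdot w<-1/(2a)\}$. Reflection in $d^\perp$ preserves $\sigma$ and, on $B$, raises every $\xi^\mu\cdot w$ by at least $1/(aD^2)$. So $\sigma(B)=o(\sigma(S))$ by (12).

Now take $\delta=c/N$ and define $T(w)=(w+2\delta d)/|w+2\delta d|$. On $S\setminus B$ we have $|w+2\delta d|\ge1-\delta/a$, and therefore
$$\xi^\mu\cdot T(w)\ge\frac{-a+2\delta}{1-\delta/a}\ge-a+\delta .$$
The map $T$ is the radial projection of a translated sphere that encloses the origin. It is injective, with Jacobian at least $(1-2\delta D)(1+2\delta D)^{-N}$. For small $c$ it follows that $\sigma(S_{-a+\delta})\ge\theta\,\sigma(S)$.

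Finally, take a $\sqrt{2\delta/a}$-net of $\mathbb S$, of size at most $(AN)^{N/2}$. Each $w\in S_{-a+\delta}$ has a net point $u$ with $u\cdot w\ge1-\delta/a$. Then $\xi^\mu\cdot w+a\,u\cdot w\ge0$ for all $\mu$, so $w\in C_u$. The sets $C_u$ indexed by the net thus cover $S_{-a+\delta}$. ∎
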